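\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbR}{\mathbb{R}}

\title{A direct proof of the independence theorem for extended
decomposable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under an elliptically contoured distribution, length and direction are
independent. Kamiya and Takemura (2006) obtained a three-part version of this
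fact for the action of a group and a subgroup, and found the distribution of each
part. Their proof rests on the theory of invariant measures on homogeneous spaces.
In this paper we give a short proof that uses only translations of the variables
and changes in the order of integration. It covers non-free actions and
non-unimodular groups, and needs no topology on the sample space. The formulas are
illustrated with star-shaped distributions and the location-scale group.
\end{abstract}

\section{Introduction}

An elliptically contoured random vector splits into an independent length and
direction. Kamiya, Takemura and Kuriki (2006) extended this property to
star-shaped distributions and to a general group $\cG$ acting on a sample space
$\cX$. Kamiya and Takemura (2006) then split the ``length'' once more, using a
factorization $\cG=\cH\cL$ into two subgroups. A sample point becomes $x=hlz$, with
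$z$ in a cross section. Their main result, Theorem 3.4, says that the three parts
of $x$ are independent whenever the density factors accordingly, and it gives
their joint distribution.

Their proof draws on three results, all taken from Wijsman (1990):
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] the factorization theorem for relatively invariant measures
(Theorem 7.5.1);
\item[(ii)] the open mapping theorem for transitive actions, a consequence of
Baire's theorem, which makes $\cG$ homeomorphic to a coset space of
$\cH\times\cL$ (p.~92);
\item[(iii)] the formula for Haar measure on $\cH\cL$ (Proposition 7.6.1 and
(7.6.5)).
\end{enumerate}
For (iii), see also Bourbaki (1963, Chapter VII, \S2), Knapp (2002, Theorem 8.32)
and, when the subgroups meet trivially, Maruyama (1958). Its usual proof carries
Haar measure over to the coset space in (ii) and identifies it by a uniqueness
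theorem for invariant measures. We know of no later proof of the theorem of Kamiya
and Takemura.

The proof below assumes none of (i)--(iii). We start from the asserted answer,
which is an explicit integral over $h$, $l$ and $z$. Inserting an element of $\cG$
between $h$ and $l$ merely rescales this integral, since $h$ absorbs its
$\cH$-factor and $l$ absorbs its $\cL$-factor. Averaging over the inserted element
turns the integral over $h$ and $l$ into one over $\cG$. A second averaging turns
the whole into an integral over $\cX$. Thus no measure has to be transported to a
coset space or characterized there. Apart from Haar measures and their moduli,
which occur in the statement, the only tool is Tonelli's theorem.

Averaging against an auxiliary function is an old device, familiar from Weil's
proof of the uniqueness of Haar measure (Weil (1940), Halmos (1950, \S60)). Our
second averaging is a variant of known arguments for invariant measures on
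measurable spaces; see Kallenberg (2007, Theorem 2.4), Gentner and Last (2011,
Section 2) and, for the groups $(0,\infty)^q$, Hashorva (2026, Lemma 3.1). The
identities produced by the two averagings are themselves the classical formulas
(iii) and (i). Our contribution is the derivation of the first by insertion, which
we have not seen elsewhere, and the resulting self-contained proof of the theorem.

The paper is arranged as follows. Section 2 fixes the notation and assumptions.
Section 3 constructs the three parts (Section 3.1) and proves the theorem
(Section 3.2). Section 4 gives two examples.

\section{Orbital decomposition and invariant measures}

This section collects the definitions and the rules for changing variables.

\subsection{Orbital decomposition}

Let $\cG$ be a group with identity $e$, acting on the left on a set $\cX$. We fix a
{\it global cross section} $\cZ\subset\cX$, that is, a set which contains exactly
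one point of each orbit and whose points all have the same isotropy subgroup
$\cG_0$. Put $\cY=\cG/\cG_0$ and $\pi(g)=g\cG_0$. Writing $x=gz$ with $z\in\cZ$
gives the {\it orbital decomposition} $x\leftrightarrow(y(x),z(x))=(\pi(g),z)$, a
bijection between $\cX$ and $\cY\times\cZ$. It satisfies
\begin{equation}
\label{eq:equiv}
y(gx)=gy(x),\qquad z(gx)=z(x).
\end{equation}

\subsection{Invariant measures}

Coset spaces carry the quotient topology, and topological spaces carry their Borel
$\sigma$-fields. Integrands are nonnegative, and $0\cdot\infty=0$.

\begin{assumption}\label{as:1}\quad
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $\cG$ is a second countable, locally compact Hausdorff group, and $\cG_0$ is
compact.
\item $\cX$ and $\cZ$ are measurable spaces, and the maps $y$, $z$ and
$x\mapsto gx$, $g\in\cG$, are measurable.
\item $\lambda$ is a $\sigma$-finite measure on $\cX$ with
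$\lambda(gE)=\chi(g)\lambda(E)$, where the multiplier $\chi:\cG\to(0,\infty)$ is a
continuous homomorphism.
\end{enumerate}
\end{assumption}

These conditions hold in the setting of Kamiya and Takemura (2006); see
Remark~\ref{rem:compare}. In terms of integrals, the last one reads
\begin{equation}
\label{eq:lambda}
\int_\cX \Psi(x)\,\lambda(dx)=\chi(g)\int_\cX \Psi(gx)\,\lambda(dx).
\end{equation}

Every closed subgroup $\cK$ of $\cG$ is $\sigma$-compact and has a left Haar
measure $dk$, which is positive and finite on compact neighborhoods. Its
{\it right-hand modulus} is the continuous homomorphism
$\Delta^\cK:\cK\to(0,\infty)$ such that
\begin{equation}
\label{eq:modulus}
\int_\cK \Psi(k)\,dk=\Delta^\cK(k_1)\int_\cK \Psi(kk_1)\,dk,\qquad k_1\in\cK.
\end{equation}
Equivalently, $\Delta^\cK(k)^{-1}dk$ is right invariant.

Let $\cK_0$ be a compact subgroup of $\cK$. The versions of the invariant measure on
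$\cK/\cK_0$ are the positive multiples of the image of $dk$. We regard functions on
$\cK/\cK_0$ also as functions on $\cK$. Conversely, a continuous homomorphism
$\cK\to(0,\infty)$ equals $1$ on $\cK_0$, so we regard it also as a function on
$\cK/\cK_0$.

Finally, fix a compact neighborhood $N$ of $e$ in $\cG$. Replacing $N$ by $N\cG_0$,
we may suppose that $N=N\cG_0$. Fix also a normalizing constant
$\gamma\in(0,\infty)$, and define a measure on $\cZ$ by
\begin{equation}
\label{eq:nu}
\nu_\cZ(C)=\gamma\,\lambda(NC)
=\gamma\,\lambda\{x: y(x)\in\pi(N),\ z(x)\in C\}.
\end{equation}

\section{Hierarchical decomposition and the independence theorem}

We now define the three parts of a sample point and compute their joint
distribution.

\subsection{Hierarchical orbital decomposition}

Let $\cH$ be a subgroup of $\cG$, and let $\cG'\subset\cG$ contain exactly one
element of each double coset $\cH g\cG_0$. For $g'\in\cG'$, put
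$\cH_{g'}=\cH\cap g'\cG_0g'^{-1}$.

\begin{lm}
\label{lm:decomp}
Every $x\in\cX$ has the form $x=hg'z$ with $h\in\cH$, $g'\in\cG'$ and $z\in\cZ$.
The point $x$ and the triple $(h\cH_{g'},g',z)$ determine each other.
\end{lm}

\begin{proof}
The point $x=gz$ determines $z$ and $g\cG_0$, hence also the representative $g'$ of
$\cH g\cG_0$. For some $h\in\cH$ we have $g\in hg'\cG_0$, and then $x=hg'z$.
Finally, $h_1g'z=h_2g'z$ if and only if $h_2^{-1}h_1\in g'\cG_0g'^{-1}$.
\end{proof}

\begin{rem}
The lemma also yields Theorems 3.1--3.3 of Kamiya and Takemura (2006). It says that
$\cG'\cZ\leftrightarrow\cG'\times\cZ$ is a cross section for the action of $\cH$ on
$\cX$, with isotropy subgroup $\cH_{g'}$ at $g'z$. Taking $\cX=\cY$ gives the same
for $\pi(\cG')\subset\cY$. Both cross sections are global when the $\cH_{g'}$
coincide. Every other cross section in $\cY$ arises by replacing each $g'$ with some
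element $hg'$ of $\cH g'$, which conjugates $\cH_{g'}$ by $h$. So a global one
exists exactly when the $\cH_{g'}$ are conjugate in $\cH$.
\end{rem}

From now on we impose the following conditions of Kamiya and Takemura (2006,
Section 3.2).

\begin{assumption}\label{as:2}\quad
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item $e\in\cG'$, and $\cH_{g'}=\cH_0:=\cH\cap\cG_0$ for all $g'\in\cG'$.
\item $\cH$ and $\cL:=\cG'\cG_0$ are closed subgroups of $\cG$.
\end{enumerate}
\end{assumption}

Then $\cG=\cH\cL$, $\cG_0\subset\cL$, and $\cH_0$ is compact. Put $\cU=\cH/\cH_0$
and $\cV=\cL/\cG_0$. Lemma~\ref{lm:decomp} gives the bijection
\[
\cX\leftrightarrow\cU\times\cV\times\cZ,\qquad
x=hlz\leftrightarrow(u,v,z)=(h\cH_0,\ l\cG_0,\ z).
\]
The parts $u$ and $v$ depend only on $y(x)=hl\cG_0$, so they are also functions on
$\cY$ and on $\cG$.

Both are measurable. Indeed, if $A\subset\cU$ is closed, its inverse image
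$\tilde A\subset\cH$ is $\sigma$-compact. Hence
$\{y:u(y)\in A\}=\pi(\tilde A\cL)$ is a $\sigma$-compact subset of the Hausdorff
space $\cY$, and so a Borel set. The same argument applies to
$\{y:v(y)\in B\}=\pi(\cH\tilde B)$.

\subsection{Extended decomposable distribution}

\begin{definition}
An {\it extended decomposable distribution} is a probability measure
$f_\cU(u(x))f_\cV(v(x))f_\cZ(z(x))\lambda(dx)$ on $\cX$, where the three functions
are nonnegative and measurable.
\end{definition}

\begin{theorem}[Kamiya and Takemura (2006), Theorem 3.4]
\label{th:main}
Under Assumptions \ref{as:1} and \ref{as:2}, there are versions $\mu_\cU$ and
$\mu_\cV$ of the invariant measures on $\cU$ and $\cV$ with the following property.
Under every extended decomposable distribution, $u$, $v$ and $z$ are independent,
and their joint distribution is
\begin{equation}
\label{eq:joint}
f_\cU(u)\chi(u)\mu_\cU(du)\ \times\
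f_\cV(v)\chi(v)\frac{\Delta^\cG(v)}{\Delta^\cL(v)}\mu_\cV(dv)\ \times\
f_\cZ(z)\nu_\cZ(dz).
\end{equation}
\end{theorem}

\begin{proof}
Write $\delta=\Delta^\cG/\Delta^\cL$ on $\cL$. Let $a,b,c$ be nonnegative measurable
functions on $\cU,\cV,\cZ$. Put $\varphi(y)=a(u(y))\,b(v(y))$,
$\psi(g)=\varphi(g)\chi(g)$ and
\[
I=\int_\cH a(h)\chi(h)\,dh\int_\cL b(l)\chi(l)\delta(l)\,dl
 =\iint\psi(hl)\,\delta(l)\,dh\,dl .
\]
Tonelli's theorem applies to all the interchanges below: $\lambda$ and the Haar
measures are $\sigma$-finite, and the integrands are jointly measurable because
$\cG$ and $\cY$ are second countable.

\medskip
\noindent{\it Step 1: averaging over $\cG$.}
Let $g=h_1l_1$ be any element of $\cG$. The substitutions $h\to hh_1$ and
$l\to l_1l$ give
\[
I=\Delta^\cH(u(g))\,\delta(v(g))\iint\psi(hgl)\,\delta(l)\,dh\,dl .
\]
Integrate this against a fixed probability density $p$ on $\cG$, and put
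$q(g)=p(g)\Delta^\cH(u(g))\delta(v(g))$. Then
\begin{align*}
I&=\iint\Bigl[\int_\cG q(g)\,\psi(hgl)\,\Delta^\cG(l)\,dg\Bigr]
   \frac{dh\,dl}{\Delta^\cL(l)}\\
 &=\int_\cG\psi(g)\Bigl\{\iint q(h^{-1}gl^{-1})\,
   \frac{dh\,dl}{\Delta^\cL(l)}\Bigr\}\,dg ,
\end{align*}
where we took $hgl$ as the new variable, using \eqref{eq:modulus}. The expression in
braces does not depend on $g=h_1l_1$: the substitutions $h\to h_1h$ and $l\to ll_1$
preserve $dh$ and $dl/\Delta^\cL(l)$, and turn $h^{-1}gl^{-1}$ into
$h^{-1}l^{-1}$. Calling its value $\kappa_1$, we have
\begin{equation}
\label{eq:step1}
I=\kappa_1\int_\cG\psi(g)\,dg .
\end{equation}
The constant $\kappa_1$ does not depend on $a$ or $b$. If these are the indicators
of the images of compact neighborhoods of $e$ in $\cH$ and $\cL$, then
$0<I<\infty$. Hence $0<\kappa_1<\infty$.

\medskip
\noindent{\it Step 2: averaging over $\cX$.}
Let $y=g_1\cG_0$ be any element of $\cY$. The substitution $g\to gg_1$ gives
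\[
\int_\cG\psi(g)\,dg=\chi(y)\Delta^\cG(y)\int_\cG\varphi(gy)\chi(g)\,dg .
\]
Take $y=y(x)$, integrate against $\gamma 1_{\pi(N)}(y(x))\,c(z(x))\,\lambda(dx)$,
and put $w=\gamma 1_{\pi(N)}\,\chi\,\Delta^\cG$. By \eqref{eq:nu},
\begin{align*}
\int_\cG\psi\,dg\int_\cZ c\,d\nu_\cZ
&=\int_\cG\Bigl[\int_\cX w(y(x))\,\varphi(gy(x))\,c(z(x))\,\chi(g)\,
  \lambda(dx)\Bigr]dg\\
&=\int_\cX\varphi(y(x))\,c(z(x))
  \Bigl\{\int_\cG w(g^{-1}y(x))\,dg\Bigr\}\lambda(dx),
\end{align*}
where we took $gx$ as the new variable, using \eqref{eq:equiv} and
\eqref{eq:lambda}. By left invariance of $dg$, the expression in braces equals
$\kappa_2=\int_\cG w(g^{-1})\,dg$ for every $x$. This is the integral of a positive
continuous function over the compact neighborhood $N^{-1}$, so $0<\kappa_2<\infty$.

\medskip
\noindent{\it Conclusion.}
Let $\mu_\cU$ be the image of $dh/(\kappa_1\kappa_2)$, and let $\mu_\cV$ be the
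image of $dl$. Combining \eqref{eq:step1} with Step 2, we get
\begin{equation}
\label{eq:product}
\int_\cX a(u)\,b(v)\,c(z)\,d\lambda
=\int_\cU a\chi\,d\mu_\cU\int_\cV b\chi\delta\,d\mu_\cV\int_\cZ c\,d\nu_\cZ .
\end{equation}
Take $a=1_Af_\cU$, $b=1_Bf_\cV$ and $c=1_Cf_\cZ$. Then $P(u\in A,\,v\in B,\,z\in C)$
is the product of the three measures in \eqref{eq:joint}, evaluated at $A$, $B$ and
$C$. Their total masses have product $1$, so each is finite and nonzero. Since
rectangles determine a probability measure, the joint distribution is the product
measure \eqref{eq:joint}, and $u$, $v$, $z$ are independent.
\end{proof}

\begin{rem}
\label{rem:compare}
Theorem \ref{th:main} contains the original statement. Kamiya and Takemura assume
that $\cX$ and $\cZ$ are locally compact, that the action is continuous, and that
$x\leftrightarrow(y,z)$ is bimeasurable. This implies the second condition of
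Assumption \ref{as:1}. Their $\nu_\cZ$ is defined as the factor in
$\lambda(dx)=\chi(y)\mu_\cY(dy)\nu_\cZ(dz)$, with $\mu_\cY$ invariant, and is assumed
to be a probability measure. In particular their $\lambda$ is $\sigma$-finite.
Evaluating at $NC$ shows that their $\nu_\cZ$ is \eqref{eq:nu} with
$\gamma=1/\lambda(N\cZ)$. The proof above does not assume this factorization. In
fact Step 2, which is valid for every Borel function $\varphi\ge0$ on $\cY$,
proves it.
\end{rem}

\begin{rem}
Kamiya and Takemura also assume that $\cH\cap\cL$ is compact. This is automatic. An
element $k\in\cH\cap\cL$ has the two factorizations $ke$ and $ek$, so
$k\cH_0=u(k)=\cH_0$. Hence $\cH\cap\cL=\cH_0$.
\end{rem}

\section{Examples}

The applications in Kamiya and Takemura (2006) are unaffected by the change of
proof. We give one example to illustrate $\nu_\cZ$, and one to illustrate the ratio
of moduli in \eqref{eq:joint}.

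\subsection{Star-shaped distributions}

Let the nonzero real numbers act on $\cX=\bbR^n\setminus\{0\}$ by scalar
multiplication, and let $\lambda$ be Lebesgue measure. Take $\cH=(0,\infty)$ and
$\cL=\{\pm1\}$. Let $\cZ$ be any cross section for which the decomposition
$x=h\epsilon z$, $h>0$, $\epsilon=\pm1$, is measurable. Here $\chi(g)=|g|^n$ and
$\delta=1$. Under a density $f_\cU(h)f_\cV(\epsilon)$ the three parts are
independent, $h$ has density proportional to $f_\cU(h)h^{n-1}$, and the two signs
have probabilities proportional to $f_\cV(\pm1)$. Taking $a=1_{(0,1]}$,
$b=1_{\{1\}}$ and $c=1_C$ in \eqref{eq:product} shows that $P(z\in C)$ is
proportional to the volume of the cone $\{tz:0<t\le1,\ z\in C\}$.

\subsection{Location and scale}

Let $\cX$ be the set of nonconstant vectors in $\bbR^n$, $n\ge2$, with Lebesgue
measure. Let $\cG$ consist of the maps $x\mapsto m{\bf 1}+sx$, $m\in\bbR$, $s>0$,
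where ${\bf 1}=(1,\ldots,1)$. Take the translations as $\cH$, the dilations as
$\cL$, and $\cZ=\{z:\sum z_i=0,\ \sum z_i^2=1\}$. The first two parts of $x$ are
$m=\bar x$ and $s=\|x-\bar x{\bf 1}\|$.

This group is not unimodular. We have $\chi=s^n$, $\Delta^\cG=s^{-1}$ and
$\Delta^\cL=1$, and $\mu_\cV$ is proportional to $ds/s$. Hence \eqref{eq:joint} is
proportional to
\[
f_\cU(m)\,dm\ \times\ f_\cV(s)\,s^{n-2}\,ds\ \times\ f_\cZ(z)\,\nu_\cZ(dz).
\]
The ratio of moduli lowers the exponent from $n-1$ to $n-2$, which is the usual
loss of one degree of freedom to the sample mean.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{2pt}}

\item Bourbaki, N. (1963). {\it Int\'egration}, Chapitres 7 et 8. Hermann, Paris.

\item Gentner, D.\ and Last, G. (2011). Palm pairs and the general mass-transport
principle. {\it Math.\ Z.}, {\bf 267}, 695--716. arXiv:0902.0068.

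\item Halmos, P. R. (1950). {\it Measure Theory}. Van Nostrand, New York.

\item Hashorva, E. (2026). Multihomogeneous measures and stochastic polar
representations. arXiv:2608.30059.

\item Kallenberg, O. (2007). Invariant measures and disintegrations with
applications to Palm and related kernels. {\it Probab.\ Theory Related Fields},
{\bf 139}, 285--310.

\item Kamiya, H.\ and Takemura, A. (2006). Hierarchical orbital decompositions and
extended decomposable distributions. arXiv:math/0606576.

\item Kamiya, H., Takemura, A.\ and Kuriki, S. (2006). Star-shaped distributions
and their generalizations. arXiv:math/0605600.

\item Knapp, A. W. (2002). {\it Lie Groups Beyond an Introduction}, Second Edition.
Birkh\"auser, Boston.

\item Maruyama, S. (1958). Remarks on Haar measure. {\it K\=odai Math.\ Sem.\ Rep.},
{\bf 10}, no.~2.

\item Weil, A. (1940). {\it L'int\'egration dans les groupes topologiques et ses
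applications}. Hermann, Paris.

\item Wijsman, R. A. (1990). {\it Invariant Measures on Groups and Their Use in
Statistics}. Lecture Notes--Monograph Series, Vol.\ 14, Institute of Mathematical
Statistics, Hayward, California.

\end{list}

\end{document}
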